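# Deep learning versus the best orthonormal basis on anisotropic Besov spaces in unknown coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Nitanda proved that deep learning outperforms all linear estimators on the affine composition model $h(Ax+b)$, where $h\in B^\beta_{p,q}([0,1]^m)$ and $A\in\mathbb R^{m\times d}$ is unknown. We ask whether it also outperforms thresholding in the best orthonormal basis. We determine the exact exponent of the best basis for $p\ge1$ and arbitrary anisotropy, both when the basis is fixed and when it may depend on the sample size. For $m\le(d+1)/2$, the best rate is $n^{-2s/(2s+1)+o(1)}$ with
$$s=\tilde\beta-\Big(\frac1p-\frac12\Big)_+\Big(1-\frac{\tilde\beta}{\min_i\beta_i}\Big),\qquad \tilde\beta=\Big(\sum_i\frac1{\beta_i}\Big)^{-1},$$
whereas deep learning attains $s=\tilde\beta$. Thus a fixed basis avoids the curse of dimensionality, but in general it loses a power of $n$. A basis tuned to $n$ matches deep learning if and only if $p\ge2$ or all directions other than a roughest one are equally smooth. The proof shows that, at each frequency scale, no basis does essentially better than some $\alpha$-curvelet system.

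## 1 Introduction

A common way to explain the success of deep learning is to prove that it converges faster than a whole family of classical methods. Suzuki and Nitanda (2021), cited as SN below, did this for the affine composition model and the family of linear estimators. They found two separate causes of the gap. Linear estimators cannot follow *spatially inhomogeneous smoothness* ($p<2$), and they cannot exploit *unknown directions* of smoothness.

Each difficulty has a classical remedy that involves no feature learning. Wavelet thresholding handles inhomogeneity (Donoho and Johnstone, 1998), including anisotropic smoothness along known axes (Neumann, 2000). Ridgelets handle one unknown direction (Candès, 2003). This suggests the following question.

> Can thresholding in a single, well-chosen basis overcome both difficulties at once? If not, what is the best rate that a basis can attain?

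Our contributions are as follows (see Table 1).

- We prove a lower bound valid for every orthonormal basis and every design with bounded density. The basis need not be smooth or localized.
- For designs with smooth square-root density, we construct orthonormal bases with the matching exponent.
- We characterize the parameters for which a basis matches deep learning. This is always possible for $d=2$. It first fails for two-index models in $\mathbb R^3$.

**Table 1.** The exponent $s$ in the rate $n^{-2s/(2s+1)}$ when $\beta_1=\dots=\beta_m=\beta$, $1\le p\le2$ and $v=1/p-1/2$. The constant $a_d$ is $0$ or slightly above $1$.

| Method | Exponent $s$ | Source |
|---|---|---|
| Linear estimators (uniform design) | at most $(\beta-m/p+d/2+a_d)/d$ | SN |
| Best fixed basis | $\max\{(\beta-v(m-1))/m,\ \beta/d\}$ | This work |
| Best basis for each $n$ | $(\beta-v\min\{m-1,d-m\})/m$ | This work |
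| Deep learning | $\beta/m$ | SN |

## 2 Problem setting and the model

Let $d\ge2$ and $\Omega=[0,1]^d$. We observe $n$ independent copies of $(X,Y)$, where $X\sim P_X$ on $\Omega$ and $Y$ equals $f(X)$ plus independent $N(0,\sigma^2)$ noise. The loss is the squared $L^2(P_X)$-distance. Our lower bounds use (A1), and our upper bounds use the stronger (A2).

**(A1)** $P_X$ has a bounded density $p_X$.

**(A2)** The function $\chi=\sqrt{p_X}$, extended by zero, belongs to $C^\infty(\mathbb R^d)$.

### 2.1 Anisotropic Besov space

Let $m\le d$ and $0<\beta_1\le\dots\le\beta_m<\infty$. We set $\beta_i=\infty$ for $m<i\le d$. Put $r=\lfloor\beta_m\rfloor+1$. For $h$ on $[0,1]^m$, let $w_{r,p}(h,\mathbf t)=\sup_{|y_i|\le t_i}\|\Delta^r_yh\|_p$, where differences that leave the cube are set to zero. Following SN,
$$\|h\|_{B^\beta_{p,q}}=\|h\|_p+\Big\|\big(2^kw_{r,p}(h,(2^{-k/\beta_i})_{i\le m})\big)_{k\ge0}\Big\|_{\ell^q}.$$
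Throughout we impose the conditions of SN's Theorem 5, namely $1\le p,q\le\infty$ and $\tilde\beta>1/p$. We write
$$\bar p=\min\{p,2\},\qquad v=1/\bar p-1/2.$$
These conditions imply $\tilde\beta>2v$.

### 2.2 Model of the true function

Fix $0<c_0\le1/(4d^2)$. The affine composition model is
$$\mathcal H=\{h(A\,\cdot+b):\ \|h\|_{B^\beta_{p,q}}\le1,\ A\Omega+b\subset[0,1]^m,\ \sigma_{\min}(A)\ge c_0\}.$$
The bound on the least singular value corresponds to SN's assumption that $Ax+b$ has a bounded density. By their Proposition 1, the functions in $\mathcal H$ are bounded by a constant $F$. By their Theorem 2, sparse ReLU networks have risk $O(n^{-2\tilde\beta/(2\tilde\beta+1)}\log^3n)$ on $\mathcal H$ under (A1).

Let $\mathcal E=(e_j)$ be an orthonormal basis of $L^2(P_X)$, and put $\theta_j(f)=\langle f,e_j\rangle$. The basis may depend on $P_X$ and on the parameters of $\mathcal H$. We measure it by the *ideal risk* of Donoho and Johnstone (1994):
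$$I_n(\theta)=\sum_j\min\{|\theta_j|^2,1/n\},\qquad I_n(\mathcal E)=\sup_{f\in\mathcal H}I_n(\theta(f)).$$
Constants in $\lesssim$ never depend on $n$ or on the basis.

**Related work.** Lower bounds over all orthonormal bases go back to Kashin (1985) and Donoho (1993). They rest on embedded hypercubes, which constrain deep learning as well. Schmidt-Hieber (2020) proved that wavelet estimators are suboptimal for ridge functions. Donoho (1999) constructed $k$-plane ridgelets and raised the problem of representing singularities along planes of intermediate dimension. Our upper bound uses the $\alpha$-curvelets of Grohs et al. (2016), whose limitations on cartoon images were studied by Schäfer (2016). These last four works concern particular systems.

The closest result is that of Elbrächter and Petersen (2026). They separate ReLU networks from all Riesz dictionaries under polynomial depth search, on iterated piecewise affine maps and on tensor classes. Separation from all bases is therefore already known for other classes. Our contribution is the exact exponent for the affine composition model, and with it the boundary between separation and equality. Yang and Fan (2026) sharpen the network approximation bounds of SN.

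## 3 Approximation error analysis

For $t\in[\beta_1,\beta_m]$ and $\alpha\in[0,1]$, let $\kappa_i=\min\{1,t/\beta_i\}$ and
$$\mathsf D=\sum_{i=1}^d\kappa_i,\qquad \mathsf G=\sum_{i=2}^d(\kappa_i-\alpha)_+,\qquad \mathsf M=\sum_{i=1}^d\max\{\kappa_i,\alpha\}=1+(d-1)\alpha+\mathsf G.$$
To interpret these numbers, consider a component of $h$ with frequency $\Lambda$ and $L^p$-norm $\Lambda^{-t}$. It has bandwidths at most $\Lambda^{\kappa_i}$, and hence $\Lambda^{\mathsf D}$ degrees of freedom. Tile the frequency domain by radial wedges of size $\Lambda\times\Lambda^\alpha\times\dots\times\Lambda^\alpha$, so that $\alpha=0$ corresponds to ridgelets and $\alpha=1$ to wavelets. The component then meets $\Lambda^{\mathsf G}$ wedges, which carry $\Lambda^{\mathsf M}$ coefficients.

For $u\ge0$, define
$$\rho(u,\alpha,t)=\max\Big\{1-u\mathsf M,\ \ \bar pv+\bar pu\big(t-v(\mathsf M+\mathsf G)\big),\ \ 2u(t-v\mathsf D)\Big\},$$
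$$\rho_{\rm fix}=\max_\alpha\min_u\min_t\rho,\qquad \rho_{\rm tun}=\min_u\max_\alpha\min_t\rho .$$
Define $s_{\rm fix}$ and $s_{\rm tun}$ by the relation $\rho_\bullet=2s_\bullet/(2s_\bullet+1)$. We evaluate them in Section 5.

**Theorem 1.**

(a) *Assume (A1). For all large $n$,*
$$\inf_{\mathcal E}I_n(\mathcal E)\gtrsim n^{-\rho_{\rm tun}}(\log n)^{-4}.$$
*Moreover, each fixed basis satisfies $I_n(\mathcal E)\gtrsim n^{-\rho_{\rm fix}}(\log n)^{-4}$ for infinitely many $n$.*

(b) *Assume (A2). There are a basis $\mathcal E$ and a sequence of bases $\mathcal E_n$ such that*
$$I_n(\mathcal E)\le n^{-\rho_{\rm fix}+o(1)},\qquad I_n(\mathcal E_n)\le n^{-\rho_{\rm tun}+o(1)}.$$

The proofs are in Appendices A and B. Let $\sigma_N(\mathcal E)$ be the worst-case $L^2(P_X)$-error over $\mathcal H$ of best $N$-term approximation in $\mathcal E$.

**Corollary 1.** *Under (A2), $\inf_{\mathcal E}\sigma_N(\mathcal E)=N^{-s_{\rm tun}+o(1)}$. Some fixed basis has $\sigma_N(\mathcal E)\le N^{-s_{\rm fix}+o(1)}$, and none has $\sigma_N(\mathcal E)=O(N^{-s})$ with $s>s_{\rm fix}$.*

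Indeed, $I_n(\mathcal E)\le\sigma_N(\mathcal E)^2+N/n$ for every $N$, and $\sigma_N(\mathcal E)^2\le I_n(\mathcal E)$ whenever $N\ge nI_n(\mathcal E)$. Apply these inequalities with $N\asymp n^{1-\rho_\bullet-\epsilon}$ and $N\asymp n^{1-\rho_\bullet+\epsilon}$, respectively.

## 4 Estimation error analysis

We call $\hat f=\sum_j\hat\theta_je_j$ a *thresholding estimator* in $\mathcal E$ if, for every $f\in\mathcal H$,
$$P_f(\hat\theta_j=0)\ge1/2\quad\text{whenever }|\theta_j(f)|\le n^{-1/2}.$$
Nothing is required of the retained coefficients. By Chebyshev's inequality, the definition covers hard and soft thresholding of the empirical coefficients at any level above $(1+\sqrt{2(F^2+\sigma^2)})n^{-1/2}$. Let $R_n(\mathcal E)$ be the minimax risk on $\mathcal H$ among these estimators.

**Theorem 2.** *Theorem 1 holds with $R_n$ in place of $I_n$ and $(\log n)^{-5}$ in place of $(\log n)^{-4}$. In particular, under (A2),*
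$$\inf_{\mathcal E}R_n(\mathcal E)=n^{-\frac{2s_{\rm tun}}{2s_{\rm tun}+1}+o(1)}.$$

The proof is in Appendix C.

## 5 Suboptimality of orthonormal bases

We now compare these exponents with the exponent $\tilde\beta$ of deep learning. The relevant quantity is the dispersion of the smoothness after the roughest direction is removed:
$$\Delta(\beta)=\min_{a\ge0}\sum_{i=2}^d\Big|\frac1{\beta_i}-a\Big|.$$

**Theorem 3.**

(i) *We have $s_{\rm fix}=\max_\alpha\min_t\,(t-v\mathsf G)/\mathsf M$, and*
$$\tilde\beta-v(1-\tilde\beta/\beta_1)\le s_{\rm fix}\le s_{\rm tun}\le\tilde\beta\,(1-v\Delta(\beta)).$$
*All three inequalities are equalities if $m\le(d+1)/2$.*

(ii) *If $\beta_1=\dots=\beta_m$, then $s_{\rm fix}$ and $s_{\rm tun}$ are as in Table 1.*

(iii) *If $p\ge2$, then $s_{\rm fix}=s_{\rm tun}=\tilde\beta$. If $p<2$, then:*

- *$s_{\rm tun}=\tilde\beta$ if and only if $\beta_2=\dots=\beta_d$;*
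- *$s_{\rm fix}=\tilde\beta$ if and only if, in addition, $\beta_2=\beta_1$ or $\beta_2\ge(d-1)(\tilde\beta+v)$.*

The proof is in Appendix D. By (i), the loss in $s$ is at most $v\le1/2$ in every dimension. The curse of dimensionality that SN found for linear estimators can therefore be avoided without learning $A$.

By (iii), a polynomial gap remains whenever $p<2$ and $1<m<d$. For example, take $p=1$, $m=3$, $\beta=(4,4,4)$ and $d\ge5$. Deep learning attains $n^{-8/11}$ and the best basis attains $n^{-2/3}$, up to subpolynomial factors. This gap requires both of SN's mechanisms together. Inhomogeneity allows sparse sums of parallel tubes or slabs, and a basis cannot represent these sparsely in all orientations.

## 6 Conclusion

We determined the best exponent attainable by an orthonormal basis on the affine composition model, for both approximation and thresholding. A fixed basis removes the curse of dimensionality. Under inhomogeneous smoothness, however, deep learning remains polynomially faster outside the explicit cases of Theorem 3(iii).

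**Limitations of this work.** The lower bounds include the uniform design, but the matching constructions use (A2) to avoid boundary effects. We do not treat $p<1$ or determine the subpolynomial factors.

# Appendix

Both halves of Theorem 1 follow from estimates at a single frequency scale. For $\Lambda=n^u$, put
$$Q_n(\Lambda,\alpha,t)=n^{-\rho(u,\alpha,t)}=\min\Big\{\frac{\Lambda^{\mathsf M}}n,\ \ \Lambda^{-\bar pt}\Big(\frac{\Lambda^{\mathsf M+\mathsf G}}n\Big)^{1-\bar p/2},\ \ \Lambda^{-2(t-v\mathsf D)}\Big\}.\tag{1}$$
Since $\mathsf D\le t/\tilde\beta$,
$$t-v\mathsf D\ge\beta_1(1-v/\tilde\beta)>0.\tag{2}$$
Thus the continuous function $\rho$ satisfies $\rho\ge\max\{1-du,cu\}$ for some $c>0$. Also $\rho<1$ for small $u>0$, uniformly in $(\alpha,t)$. It follows that the extrema in Section 3 are attained and that $0<\rho_{\rm fix}\le\rho_{\rm tun}<1$. The minimizing values of $u$ lie in a fixed compact subset of $(0,\infty)$.

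## A Proof of the lower bound

**Proposition 1.** *Assume (A1). For every basis $\mathcal E$ and every $\Lambda\ge2$, there is $\alpha\in[0,1]$ such that*
$$I_n(\mathcal E)\gtrsim(\log\Lambda)^{-4}Q_n(\Lambda,\alpha,t)\qquad\text{for all }n\ge2,\ t\in[\beta_1,\beta_m].$$

*Proof.* **Step 1: choice of $\alpha$.** Write $x=(x_1,x')$ and
$$a_j(\omega,\xi)=\int e_j(x)e^{2\pi\mathrm i(\omega x_1+\xi\cdot x')}\,dP_X(x),\qquad(\omega,\xi)\in\mathbb R\times\mathbb R^{d-1}.$$
Parseval's identity for $\mathcal E$ and Plancherel's theorem give
$$\sum_j|a_j|^2=1,\qquad\sum_j|\partial_\xi^\gamma a_j|^2\le(2\pi)^{2|\gamma|},\qquad\|a_j\|_{L^2(\mathbb R^d)}^2\le\|p_X\|_\infty.\tag{3}$$
Hence $\Lambda^{-d}|a_j(\omega,\xi)|^2$ is the density of a probability measure $\mathbb P$ on $\mathbb N\times[\Lambda,2\Lambda]\times[0,\Lambda]^{d-1}$. Let
$$M_j(\omega)=\int_{[0,\Lambda]^{d-1}}|a_j(\omega,\xi)|^2d\xi,\qquad \mu=|a_j(\omega,\xi)|^2/M_j(\omega),$$
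so that $\mu$ is the conditional density of $\xi$ given $(j,\omega)$.

Clearly $\mathbb P(\mu<\Lambda^{1-d}/4)\le1/4$. Sobolev's inequality on unit subcubes and (3) give
$$\mathbb E\mu\le\Lambda^{-d}\sum_j\int_\Lambda^{2\Lambda}\sup_{\xi\in[0,\Lambda]^{d-1}}|a_j(\omega,\xi)|^2\,d\omega\lesssim1 .$$
So $\Lambda^{1-d}/4\le\mu\le C$ with probability at least $1/2$. By dyadic pigeonholing, there is $V$ with $1\lesssim V\lesssim\Lambda^{d-1}$ such that
$$E=\{1/V\le\mu<2/V\}\quad\text{satisfies}\quad\mathbb P(E)\ge1/L,\qquad L=C'\log\Lambda .$$
Choose $\alpha\in[0,1]$ with $V\asymp\Lambda^{(d-1)\alpha}$. Every section $E_{j,\omega}\subset\mathbb R^{d-1}$ has measure at most $V$.

**Step 2: choice of the affine map.** Fix $t$. Let $K_i=\Lambda^{\kappa_i}$ and $K=\mathrm{diag}(K_1,\dots,K_m)$. The indices $i\ge2$ with $\kappa_i>\alpha$ are $2,\dots,\ell+1$ for some $0\le\ell\le m-1$.

We claim that there are $J\subset\{2,\dots,d\}$ with $|J|=\ell$ and $E'\subset E$ with $\mathbb P(E')\gtrsim1/L$ such that
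$$\text{every slice of every }E'_{j,\omega}\text{ parallel to }\mathbb R^J\text{ has measure at most }4LV^{\ell/(d-1)}.\tag{4}$$
For $\ell\in\{0,d-1\}$, take $E'=E$. Otherwise, let $B\subset E$ consist of the points whose slices in $E_{j,\omega}$ exceed this bound for every $J$. By Fubini's theorem, each $(d-1-\ell)$-dimensional coordinate projection of $B_{j,\omega}$ has measure at most $a=V^{1-\ell/(d-1)}/(4L)$. The inequality of Loomis and Whitney (1949) gives
$$|B_{j,\omega}|\le a^{(d-1)/(d-1-\ell)}\le V/(4L).$$
Since $\mu<2/V$ on $E$, we get $\mathbb P(B)\le1/(2L)$. Pigeonholing $E\setminus B$ over $J$ proves the claim.

Take an injection $\iota:\{2,\dots,m\}\to\{2,\dots,d\}$ that maps $\{2,\dots,\ell+1\}$ onto $J$. For $w\in[-1,1]^{d-1}$, define
$$A_wx=(x_1+w\cdot x',\,x_{\iota(2)},\dots,x_{\iota(m)}).$$
With $\mathbf e_2,\dots,\mathbf e_d$ the unit vectors of $\mathbb R^{d-1}$,
$$A_w^\top Kz=\Big(\Lambda z_1,\ \Lambda z_1w+\sum_{i=2}^mK_iz_i\mathbf e_{\iota(i)}\Big).$$
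We have $A_w\Omega\subset[-d,d]^m$ and $|\zeta|\le(2+\sqrt{d-1})|A_w^\top\zeta|\le2d|A_w^\top\zeta|$. Therefore $x\mapsto A_wx/(2d)+\frac12\mathbf 1$ is admissible in $\mathcal H$. Put
$$b_j(z)=a_j(A_w^\top Kz),\quad S_j=\{z\in[1,2]\times[0,1]^{m-1}:(j,A_w^\top Kz)\in E'\},\quad\eta_j=\int_{S_j}|b_j|^2 .$$

By (4), each section of $S_j$ with $z_1$ fixed has measure $\lesssim L\Lambda^{-\mathsf G}$. On $S_j$ we have $|b_j(z)|^2\le2M_j(\Lambda z_1)/V$. Also $\int_1^2M_j(\Lambda z_1)dz_1\lesssim1/\Lambda$ by (3). Hence
$$|S_j|\lesssim L\Lambda^{-\mathsf G},\qquad\eta_j\lesssim L\Lambda^{-\mathsf M}.\tag{5}$$
For fixed $z\in[1,2]\times[0,1]^{m-1}$, the $\xi$-component of $A_w^\top Kz$ covers $[0,\Lambda]^{d-1}$ as $w$ varies, with Jacobian at most $(2\Lambda)^{d-1}$. Thus $\int\sum_j\eta_j\,dw\ge2^{1-d}\mathbb P(E')$. We fix $w$ with $\sum_j\eta_j\gtrsim1/L$.

**Step 3: an uncertainty inequality.** Let $\psi$ be a real Schwartz function on $\mathbb R^m$ whose Fourier transform equals $1$ on $[-2,2]^m$ and is supported in $(-4,4)^m$. For $k\in\mathbb Z^m$, put $\psi_k(y)=\psi(Ky-k/8)$ and
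$$c_{jk}=\langle\psi_k\circ A_w,e_j\rangle=\int\hat\psi(z)b_j(z)e^{-2\pi\mathrm iz\cdot k/8}dz .$$
Up to a constant factor, $c_j=(c_{jk})_k$ is the sequence of Fourier coefficients of $\hat\psi b_j$ on $[-4,4]^m$. So (3) gives $\sum_j\|c_j\|_2^2\lesssim1$. Call $j$ *good* if $\eta_j>0$ and $\|c_j\|_2^2\le C''L\eta_j$. For large $C''$,
$$\sum_{j\text{ good}}\eta_j\gtrsim1/L.\tag{6}$$

We now argue as Donoho and Stark (1989). Let $j$ be good, let $\vartheta>0$, and put $U=\sum_k\min\{c_{jk}^2,\vartheta^2\}$. The entries of modulus at most $\vartheta$ have energy at most $U$. There are at most $U/\vartheta^2$ other entries, so their trigonometric sum has squared supremum at most $\|c_j\|_2^2U/\vartheta^2$. Integrating over $S_j$ gives
$$\eta_j\lesssim U+|S_j|L\eta_jU/\vartheta^2 .$$
Together with (5), this yields
$$\sum_k\min\{c_{jk}^2,\vartheta^2\}\gtrsim\min\{\eta_j,L^{-2}\vartheta^2\Lambda^{\mathsf G}\}\gtrsim L^{-3}\eta_j\min\{1,\vartheta^2\Lambda^{\mathsf M+\mathsf G}\}.\tag{7}$$

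**Step 4: a random target.** Let $\delta\in[\frac12\Lambda^{-\mathsf D},\frac12]$, with $\delta=\frac12$ if $p\ge2$. Let the $Z_k$ be independent, equal to $\pm1$ with probability $\delta/2$ each and to $0$ otherwise. Set
$$\tau=\Lambda^{-t}\delta^{-1/\bar p},\qquad g=\tau\sum_kZ_k\psi_k,\qquad h(y)=g(2dy-d\mathbf 1).$$
Let $\|g\|_*=\sum_{|\gamma|\le r}K^{-\gamma}\|\partial^\gamma g\|_{L^p([-d,d]^m)}$, where $K^{-\gamma}=\prod_iK_i^{-\gamma_i}$. We can bound an $r$-th difference either by function values or by $r$-th derivatives. Since $K_i\le\Lambda^{t/\beta_i}$, this gives
$$w_{r,p}(h,(2^{-l/\beta_i})_i)\lesssim\min\{1,(\Lambda^t2^{-l})^{r/\beta_m}\}\|g\|_* .$$
As $r>\beta_m$, summing over $l$ yields $\|h\|_{B^\beta_{p,q}}\lesssim\Lambda^t\|g\|_*$.

The sums $\sum_k|\partial^\gamma\psi(\cdot-k/8)|$ are bounded. For $p\ge2$, this already shows $\|h\|_{B^\beta_{p,q}}\lesssim1$. For $p<2$, Hölder's inequality gives
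$$\|h\|_{B^\beta_{p,q}}^p\lesssim\delta^{-1}\sum_k\varpi_k|Z_k|,\qquad\varpi_k=\sum_{|\gamma|\le r}\int_{[-d,d]^m}|(\partial^\gamma\psi)(Ky-k/8)|\,dy .$$
Here $\sum_k\varpi_k\lesssim1$ and $\varpi_k\lesssim\Lambda^{-\mathsf D}\lesssim\delta$, so the random sum on the right has bounded second moment. In both cases, $\mathrm E\|h\|^2_{B^\beta_{p,q}}\lesssim1$.

Normalizing $h$ shows that $I_n(\theta(g\circ A_w))\le\max\{1,\|h\|_{B^\beta_{p,q}}^2\}I_n(\mathcal E)$. Therefore
$$I_n(\mathcal E)\gtrsim\sum_j\mathrm E\min\Big\{\Big(\tau\sum_kZ_kc_{jk}\Big)^2,\frac1n\Big\}.\tag{8}$$

For a summable real sequence $(y_k)$, let $W=\sum_kZ_ky_k$ and $a=\delta\sum_k\min\{y_k^2,1\}$. We claim that
$$\mathrm E\min\{W^2,1\}\gtrsim\min\{1,a\}.\tag{9}$$
Assume $a>0$, and let $\Phi(\lambda)=\delta\sum_k(1-\cos\lambda y_k)$ for $\lambda\in[0,1]$. Then $0\le\Phi\le2a$ and $\int_0^1\Phi\gtrsim a$. Independence and $\delta\le1/2$ give $\mathrm E\cos\lambda W\le e^{-\Phi(\lambda)}$. By concavity,
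$$2\,\mathrm E\min\{W^2,1\}\ge\int_0^1(1-e^{-\Phi})\ge\frac{1-e^{-2a}}{2a}\int_0^1\Phi,$$
which proves (9).

**Step 5: conclusion.** Apply (9) to each good term of (8), and then apply (7) with $\vartheta^2=1/(n\tau^2)$. By (5), we also have $1/n\gtrsim L^{-1}\eta_j\Lambda^{\mathsf M}/n$. Summing with (6) gives
$$I_n(\mathcal E)\gtrsim L^{-4}\min\big\{\Lambda^{\mathsf M}/n,\ \ \Lambda^{-2t}\delta^{-2v},\ \ \delta\Lambda^{\mathsf M+\mathsf G}/n\big\}.$$
For $p\ge2$, this is the assertion. For $p<2$, the last two entries agree at $\delta_0=(n\Lambda^{-2t-\mathsf M-\mathsf G})^{p/2}$. Let $2\delta$ be the point of $[\Lambda^{-\mathsf D},1]$ nearest to $\delta_0$. Up to constants, the minimum of those two entries is then

- the second entry of (1), if $\Lambda^{-\mathsf D}\le\delta_0\le1$;
- the third entry of (1), if $\delta_0<\Lambda^{-\mathsf D}$;
- at least the first entry of (1), if $\delta_0>1$. ∎

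*Proof of Theorem 1(a).* For the first claim, let $u$ attain the outer minimum in $\rho_{\rm tun}$. Apply Proposition 1 with $\Lambda=n^u$. Whatever $\alpha$ it returns, some $t$ has $\rho(u,\alpha,t)\le\rho_{\rm tun}$.

For the second claim, fix $\Lambda$ and obtain $\alpha$ from Proposition 1. Let $(u,t)$ minimize $\rho(\cdot,\alpha,\cdot)$. The minimum is at most $\rho_{\rm fix}$, and $u$ lies in a fixed compact subset of $(0,\infty)$. Take $n=\lceil\Lambda^{1/u}\rceil$ and let $\Lambda\to\infty$. ∎

## B Proof of the upper bound

### B.1 A tight frame

We use the standard $\alpha$-curvelet construction, allowing a parameter $\alpha_l\in[0,1]$ at each level $l\ge0$. For $l\ge1$, take a maximal $2^{l(\alpha_l-1)}$-separated set of unit vectors $\mathbf u_\nu$ and the wedges
$$W_\nu=\{\xi\in\mathbb R^d:\ 2^{l-1}\le|\xi|\le2^{l+1},\ |\xi/|\xi|-\mathbf u_\nu|\le2\cdot2^{l(\alpha_l-1)}\}.$$
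Level $0$ consists of the ball $|\xi|\le2$. These sets have bounded overlap. Each lies in a centered box $R_\nu$ of comparable volume, with one side $C2^l$ and $d-1$ sides $C2^{l\alpha_l}$.

Normalized products of radial and angular cutoffs give functions $\varphi_\nu$ supported in $W_\nu$ with $\sum_\nu\varphi_\nu^2=1$. They are uniformly smooth after $R_\nu$ is rescaled to a unit cube. For $z$ in the lattice dual to $R_\nu$, let
$$\hat\phi_{\nu,z}(\xi)=|R_\nu|^{-1/2}\varphi_\nu(\xi)e^{-2\pi\mathrm iz\cdot\xi}.$$
Fourier series on each $R_\nu$ show that $(\phi_{\nu,z})$ is a Parseval frame of $L^2(\mathbb R^d)$. Integration by parts gives, for every $k$,
$$|\phi_{\nu,z}(x)|\le C_k|R_\nu|^{1/2}(1+|D_\nu(x-z)|)^{-k},\tag{10}$$
where $D_\nu$ dilates each axis of $R_\nu$ by its side length.

Enumerate the indices in increasing order of $2^l+|z|$. There are $O(y^{2d})$ indices with $2^l+|z|\le y$. Let $Tf$ list the real and imaginary parts of $\langle\chi f,\phi_{\nu,z}\rangle_{L^2(\mathbb R^d)}$. Then $T:L^2(P_X)\to\ell^2$ is an isometry.

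**Proposition 2.** *Assume (A2). There is $C_2\ge1$ such that, uniformly in $f\in\mathcal H$ and in $(\alpha_l)$,*
$$I_n(Tf)\le n^{o(1)}\sup_{l\ge0}\max_tQ_n(2^l,\alpha_l,t),\qquad\sum_{j>n^{C_2}}(Tf)_j^2\lesssim n^{-2}.$$

*Proof.* The Besov norm on the cube increases with $p$, so we replace $p$ by $\bar p$. Below we use only $\tilde\beta>v$. Note that the term $l=0$ of the supremum equals $1/n$.

Let $f=h(A\,\cdot+b)$. By the extension theorem for rectangles (Besov et al., 1979, §18), $h$ extends to $\mathbb R^m$ with $\|h\|_p\lesssim1$ and $\|\Delta^r_{y\mathbf e_i}h\|_p\lesssim|y|^{\beta_i}$ for each coordinate direction $i\le m$.

Take the tensor-product Littlewood–Paley decomposition $h=\sum_Kh_K$, with $K\in\{1,2,4,\dots\}^m$. On the spectrum of $h_K$ we have $|\zeta_i|\le2K_i$, and $|\zeta_i|\ge K_i/2$ when $K_i>1$. The univariate Jackson estimate gives $\|h_K\|_p\lesssim\min_iK_i^{-\beta_i}$.

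Write $\Lambda=\max_iK_i$ and $\max_iK_i^{\beta_i}=\Lambda^t$ with $t\in[\beta_1,\beta_m]$. Then $K_i\le\Lambda^{\kappa_i}$. With Nikol'skii's inequality, we obtain
$$\|h_K\|_p\lesssim\Lambda^{-t},\qquad\|h_K\|_2\lesssim\Lambda^{-(t-v\mathsf D)}.\tag{11}$$

Fix $\epsilon\in(0,1)$. Smoothly truncating $\hat\chi$ gives a Schwartz function $\chi_0$ with spectrum in $\{|\xi|\le n^\epsilon\}$ and $|\chi-\chi_0|\lesssim n^{-1}(1+|x|)^{-d-1}$. Integration over the fibers of $A$ shows that $g\mapsto(1+|x|)^{-d-1}g(Ax+b)$ is uniformly bounded from $L^p(\mathbb R^m)$ to $L^p(\mathbb R^d)$, and likewise in $L^2$. So $F_K=\chi_0\,h_K(A\,\cdot+b)$ also satisfies (11). By (2), there is $C_1\ge1$ such that
$$\Big\|\chi f-\sum_{K:\Lambda\le n^{C_1}}F_K\Big\|_2\lesssim1/n .$$

Consequently, the coefficients of $\chi f$ at levels $2^l>Cn^{C_1}$ have energy $O(n^{-2})$. The same holds for the remaining coefficients with $|z|>n^\epsilon$, by (10) and the compact support of $\chi f$. We discard both groups, which proves the tail bound.

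The functional $I_n^{1/2}$ is subadditive and bounded by the $\ell^2$-norm. Only $O(\log^mn)$ values of $K$ remain, so it suffices to treat one $F_K$. If $\Lambda\le C_3n^\epsilon$, then $F_K$ has $O(n^{2d\epsilon})$ nonzero retained coefficients, and they contribute $O(n^{2d\epsilon-1})$.

Otherwise, for large $C_3$, the spectrum of $F_K$ lies in $\{|\xi|\asymp\Lambda\}$ and meets $O(1)$ levels. Fix one such level $l$ and put $\alpha=\alpha_l$. The spectrum also lies in the symmetric convex body
$$P=A^\top\prod_{i\le m}[-2\Lambda^{\kappa_i},2\Lambda^{\kappa_i}]+\{|\xi|\le n^\epsilon\Lambda^\alpha\}.$$
Covering the product by cubes of side $\Lambda^\alpha$ shows that $|P|\lesssim n^{d\epsilon}\Lambda^{\mathsf M}$. A wedge of level $l$ that contains a point $\xi\in P$ lies within distance $O(\Lambda^\alpha)$ of the segment $[0,4\xi]$. It therefore lies in $CP$. Comparing volumes, at most $k_*\lesssim n^{d\epsilon}\Lambda^{\mathsf G}$ wedges of this level meet $P$.

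The retained coefficients $c$ of $F_K$ at level $l$ thus obey three bounds.

- At most $O(n^{2d\epsilon}\Lambda^{\mathsf M})$ of them are nonzero.
- By (10), the coefficient map for these $k_*$ wedges has $L^1\to\ell^1$ norm $\lesssim k_*|R_\nu|^{1/2}\lesssim n^{d\epsilon}\Lambda^{(\mathsf M+\mathsf G)/2}$. Its $L^2\to\ell^2$ norm is at most $1$. Riesz–Thorin interpolation and (11) give $\|c\|_p\lesssim n^{d\epsilon}\Lambda^{v(\mathsf M+\mathsf G)-t}$.
- By (11), $\|c\|_2\lesssim\Lambda^{-(t-v\mathsf D)}$.

Since $I_n(c)\le\min\{\|c\|_0/n,\ n^{p/2-1}\|c\|_p^p,\ \|c\|_2^2\}$, we get $I_n(c)\lesssim n^{2d\epsilon}Q_n(2^l,\alpha_l,t)$. As $\epsilon$ was arbitrary, the proposition follows. ∎

### B.2 From the frame to an orthonormal basis

The next construction adapts the multiwavelets of Alpert (1993) to a sequence space.

**Lemma 1.** *Let $H$ be a separable infinite-dimensional real Hilbert space, $T:H\to\ell^2(\mathbb N)$ a linear isometry, and $\mathcal F\subset H$ relatively compact. There is an orthonormal basis of $H$ with the following property. If $f\in\mathcal F$, $2\le n\le N$ and $\sum_{j>N}(Tf)_j^2\le1/n$, then*
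$$I_n(\theta(f))\le C(\log N)^2\big(I_n(Tf)+1/n\big),\qquad\sum_{j>CN^3}\theta_j(f)^2\le C/n,$$
*where $C$ is an absolute constant.*

*Proof.* By compactness, there is an orthonormal sequence $(g_i)_{i\ge1}$ with $\sup_{f\in\mathcal F}|\langle f,g_i\rangle|\le2^{-2^i}$. Let $H_0$ be its orthogonal complement. Both $H_0^\perp$ and $(TH_0)^\perp$ are infinite-dimensional, so $T|_{H_0}$ extends to a unitary map $U:H\to\ell^2$. Then
$$Uf=Tf+\sum_{i\ge1}\langle f,g_i\rangle y_i,\qquad y_i=(U-T)g_i,\quad\|y_i\|\le2.\tag{12}$$
Put also $y_0=(2^{-j})_{j\ge1}$.

Let $\mathcal P_0=\{\mathbb N\}$. Obtain $\mathcal P_{k+1}$ from $\mathcal P_k$ by splitting $[2^k,\infty)$ at $2^{k+1}$ and halving each finite cell that is not a singleton. The spaces
$$V_k=\mathrm{span}\{1_Jy_i:J\in\mathcal P_k,\ 0\le i\le k\}$$
increase, and $\dim V_k\le(k+1)2^k$. Both $V_k$ and $V_{k+1}$ split orthogonally over the cells of $\mathcal P_k$. Hence $V_{k+1}\ominus V_k$ has an orthonormal basis of vectors supported in single cells, with at most $2(k+2)$ vectors per cell. List these bases in order, after $y_0/\|y_0\|$.

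For $j\le N$, the set $\{j\}$ is a cell of $\mathcal P_{k_0}$, where $k_0=2\lfloor\log_2N\rfloor+1$. The $j$-th unit vector therefore lies in $V_{k_0}$ and is a combination of $O(k_0^2)$ listed vectors. In particular, the list is complete. We pull it back to $H$ by $U$.

In (12), keep the entries of $Tf$ with $j\le N$ and modulus above $n^{-1/2}$. Keep also the terms with $i\le k_1=\lceil\log_2\log_2n\rceil$, whose sum lies in $V_{k_1}$. The resulting vector has $O((\log N)^2(nI_n(Tf)+1))$ nonzero coefficients in the new basis. Its squared distance from $Uf$ is $O(I_n(Tf)+1/n)$. This proves the first bound.

Finally, $Uf$ lies within $O(n^{-1/2})$ of $V_{k_0}$, and $\dim V_{k_0}=O(N^3)$. This proves the second. ∎

*Proof of Theorem 1(b).* For the fixed basis, let every $\alpha_l$ equal the maximizer in $\rho_{\rm fix}$. For $\mathcal E_n$, let $\alpha_l$ maximize $\min_t\rho(\log_n2^l,\alpha,t)$. The supremum in Proposition 2 is then at most $n^{-\rho_{\rm fix}}$ or $n^{-\rho_{\rm tun}}$, respectively. Its tail bound shows that the bounded set $\mathcal H$ is relatively compact. Apply Lemma 1 with $N=n^{C_2}$. ∎

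## C Proof of the estimation error bounds (Theorem 2)

The risk of a thresholding estimator at $f$ is at least $\frac12B(f)$, where
$$B(f)=\sum_j\theta_j(f)^2\,1\{|\theta_j(f)|\le n^{-1/2}\}.$$
Since $|\theta_j(f)|\le F$, each coefficient of modulus above $n^{-1/2}$ has modulus in $(\frac12n^{-1/2},n^{-1/2}]$ after $O(\log n)$ halvings. Thus
$$I_n(\theta(f))\le4\sum_{0\le k\le C\log n}B(2^{-k}f).$$
As $2^{-k}f\in\mathcal H$, we get $R_n(\mathcal E)\gtrsim I_n(\mathcal E)/\log n$.

For the upper bound, use the bases of Appendix B. By Lemma 1, their coefficients beyond $n^{C_4}$ have energy $O(1/n)$ for some constant $C_4$. We estimate those coefficients by zero.

For $j\le n^{C_4}$, the variable $Ye_j(X)$ has mean $\theta_j$ and variance at most $F^2+\sigma^2$. Let $\tilde\theta_j$ be the median of its means over $\lceil C\log n\rceil$ disjoint blocks of equal size, clipped to $[-F,F]$. Chebyshev's and Hoeffding's inequalities give
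$$|\tilde\theta_j-\theta_j|\le\lambda:=C'\sqrt{\log n/n}$$
with probability at least $1-n^{-C_4-1}$. Set $\hat\theta_j=\tilde\theta_j1\{|\tilde\theta_j|>2\lambda\}$. On this event, $\hat\theta_j=0$ if $|\theta_j|\le\lambda$, and $|\hat\theta_j-\theta_j|\le3\min\{|\theta_j|,\lambda\}$ in every case. So $\hat f$ is a thresholding estimator with risk $\lesssim I_n(\theta(f))\log n+1/n$. ∎

## D Evaluation of the exponents (Theorem 3)

Write $\Gamma(s)=2s/(2s+1)$, and note that $\Gamma(v)=\bar pv$. For real numbers $M>0$, $B$ and $0<C\le B+vM$,
$$\min_{u\ge0}\max\{1-uM,\ \bar p(v+uB),\ 2uC\}\ \begin{cases}=\Gamma(v+B/M),&B\ge0,\\ \le\Gamma(v),&B<0.\end{cases}\tag{13}$$
To see this, put $s=v+B_+/M$ and $u=1/((2s+1)M)$. All three entries are then at most $\Gamma(s)$. If $B\ge0$, the first two equal $\Gamma(s)$; the first is decreasing in $u$ and the second is nondecreasing.

**(i)** Let $S(\alpha,t)=(t-v\mathsf G)/\mathsf M$. Since $\mathsf G\le\mathsf D$, (13) applies to $\rho$. It gives $\min_u\rho=\Gamma(S)$ if $S\ge v$, and $\min_u\rho\le\Gamma(v)$ otherwise.

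Put $\Sigma=\sum_{i\ge2}1/\beta_i=1/\tilde\beta-1/\beta_1$. At $\alpha=0$ we have $\mathsf M=1+\mathsf G$ and $\mathsf G\le t\Sigma$. Hence
$$S(0,t)\ge\frac{1-v\Sigma}{1/t+\Sigma}\ge\tilde\beta(1-v\Sigma)=\tilde\beta-v(1-\tilde\beta/\beta_1)>v.$$
This proves the formula for $s_{\rm fix}$ and its lower bound.

For the upper bound, take $t=\beta_1$. Then $\mathsf D=\beta_1/\tilde\beta$, and for every $\alpha$,
$$\mathsf M\ge\mathsf D,\qquad\mathsf M+\mathsf G=\mathsf D+\sum_{i\ge2}|\kappa_i-\alpha|\ge\mathsf D+\beta_1\Delta(\beta).\tag{14}$$
Insert these bounds in $\rho$, and apply (13) with
$$M=\mathsf D,\qquad B=\beta_1-v\mathsf D-v\beta_1\Delta(\beta),\qquad C=\beta_1-v\mathsf D.$$
Its hypotheses hold and $B>0$, because $\Delta(\beta)\le\Sigma<1/\tilde\beta$ and $\tilde\beta>2v$. We obtain $s_{\rm tun}\le\tilde\beta(1-v\Delta(\beta))$.

If $m\le(d+1)/2$, at least half of $1/\beta_2,\dots,1/\beta_d$ vanish. Then $0$ is a median, so $\Delta(\beta)=\Sigma$ and the two bounds agree.

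**(ii)** Here $t=\beta$ is the only value of $t$. The two inequalities in (14) are attained at $\alpha=0$ and at some $\alpha\in\{0,1\}$, respectively. Maximization over $\alpha$ commutes with the maximum in $\rho$. So the upper bound in (i) is an equality, with $\beta\Delta(\beta)=\min\{m-1,d-m\}$. Moreover,
$$S(\alpha,\beta)=\frac{\beta-v(m-1)(1-\alpha)}{m+(d-m)\alpha}$$
is monotone in $\alpha$. Its maximum is therefore at $\alpha=0$ or $\alpha=1$, which gives $s_{\rm fix}$.

**(iii)** Part (i) settles the cases $v=0$ and $m=1$. It also shows that $\beta_2=\dots=\beta_d$ is necessary when $v>0$. It remains to consider $v>0$ and $\beta_2=\dots=\beta_d<\infty$. Put $\alpha_0=\beta_1/\beta_2$, and write $t=\beta_2\kappa$ with $\kappa\in[\alpha_0,1]$.

For a fixed basis, $S(\alpha,\beta_1)\ge\tilde\beta$ forces $\mathsf G=0$ and $\mathsf M=\mathsf D$ at $t=\beta_1$. That is, $\alpha=\alpha_0$. For this $\alpha$ and general $t$,
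$$t-v\mathsf G-\tilde\beta\mathsf M=(\kappa-\alpha_0)\big(\beta_2-(d-1)(\tilde\beta+v)\big).$$
This is nonnegative on $[\alpha_0,1]$ exactly under the stated condition.

For a tuned basis, we must find, for each $u$, an $\alpha$ with $\min_t\rho\ge\Gamma(\tilde\beta)$. At $u=0$ we have $\rho=1$. For $u>0$, put $y=1/((2\tilde\beta+1)u)$. The inequality $\rho\ge\Gamma(\tilde\beta)$ holds as soon as
$$\mathsf M\le y\qquad\text{or}\qquad t-v(\mathsf M+\mathsf G)\ge(\tilde\beta-v)y .$$
Let $\alpha$ be the point of $[\alpha_0,1]$ nearest to $(y-1)/(d-1)$. If $\mathsf M>y$, then $\kappa\ge\alpha$ and $y\le1+(d-1)\alpha$. We have $\beta_2>(d-1)\tilde\beta>2v(d-1)$. Since $\alpha\ge\alpha_0$, we also have $\beta_2\alpha\ge\tilde\beta(1+(d-1)\alpha)$. Therefore
$$\begin{aligned}t-v(\mathsf M+\mathsf G)&=\beta_2\kappa-v\big(1+(d-1)(2\kappa-\alpha)\big)\\&\ge\beta_2\alpha-v\big(1+(d-1)\alpha\big)\ \ge\ (\tilde\beta-v)y .\end{aligned}$$
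Hence $s_{\rm tun}=\tilde\beta$. ∎
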